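\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\lmd}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\ol}{\overline}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Semidefinite Representation of Some Convex Quartic Sets\\
with Two Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting a convex set to a linear matrix inequality (LMI) costs auxiliary
variables. When the defining polynomial is a sum of uncoupled terms,
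the usual constructions spend at least one on each term.
We show that in degree four a total of two is enough.
For example, the unit ball of the $\ell_4$ norm in $\re^n$ is a
projection of an LMI set in $\re^{n+2}$.
No moment construction can achieve a bound independent of $n$:
if the auxiliary variables are analytic along the boundary of this ball,
there must be at least $\frac34(n-1)$ of them.
\end{abstract}

\section{Introduction}

Many convex sets defined by polynomials can be handled by semidefinite
programming (SDP) only after new variables are introduced.
An {\it SDP representation} of $S\subseteq\re^n$ with $M$
{\it auxiliary variables} is a description
\[
S=\{x:\ \exists\, w\in\re^M,\ A(x,w)\succeq0\},
\]
where $A$ is a real symmetric matrix with affine entries.
The basic example is the ball
\[
B_n=\{x\in\re^n:\ x_1^4+\cdots+x_n^4\le1\}.
\]
For $n\ge2$ one cannot take $M=0$, by Helton and Vinnikov \cite{HV}.
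The constraints $x_i^2\le w_i$ and $w_1^2+\cdots+w_n^2\le1$ give $M=n$.

Helton and Nie \cite{HN08} showed that the moment construction of
\cite{Las,HN10} splits into blocks when the defining polynomials are
sos-concave and uncoupled, and they measured their examples by counting
auxiliary variables. For $B_n$ the splitting lowers the count from
order $n^4$ to $3n$. Each block keeps its own variables.
This looks unavoidable, because $\partial B_n$ has zero curvature in
the direction $x_i$ wherever $x_i=0$, and $n-1$ of these flat
directions can occur at one point.

\medskip
\noindent{\bf Question:} {\it Must the number of auxiliary variables grow
with the number of uncoupled terms, or can the terms share them?}
\medskip

Most work on the cost of lifts concerns the matrices.
Averkov \cite{Ave} and Scheiderer \cite{Sch21,Sch25} study the size of
their diagonal blocks, and Li and Shu \cite{LS} determine the least
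total size for the Euclidean ball.
Wang \cite{Wang} minimizes the number of constraints and variables for
geometric means, within a restricted class of second-order cone lifts.
Kummer and Netzer \cite{KN} prove that cones of strictly hyperbolic
polynomials need no lift, a result which does not apply to $B_n$.
All representations of $B_n$ that we know in the literature have $M$
at least linear in $n$. We answer the question in degree four.

\begin{theorem}\label{thm:main}
Let $q$ be a convex polynomial of degree at most two and let
$\ell_1,\ldots,\ell_r$ be affine functions. Then
\[
S=\{x:\ q(x)+\ell_1(x)^4+\cdots+\ell_r(x)^4\le0\}
\]
has an SDP representation with two auxiliary variables.
In particular, so does $\{x:\sum_ip_i(x_i)\le1\}$ for any convex
univariate polynomials $p_i$ of degree at most four.
\end{theorem}

For $B_n$, one of the variables stands for $\sum_ix_i^2$. The other
stands for a weighted sum, over all sets $K$ of indices, of rational
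approximations to $(\sum_{i\in K}x_i^4)^{1/2}$.

Section~\ref{sec:glue} reduces the construction of an LMI to local
identities. These are proved in Section~\ref{sec:two}.
Section~\ref{sec:an} shows that for analytic lifts, which include all
moment constructions, the answer is the opposite one:
$B_n$ then needs at least $\frac34(n-1)$ auxiliary variables.

\section{Local to global construction}\label{sec:glue}

Put $f(x)=\sum_{i=1}^nx_i^4$ and let $V,W$ be continuous real functions
on $\re^n$. Let $x$ range over $X=(\re\setminus\{0\})^n$, and let
$t=(t_1,\ldots,t_n)$ be a {\it complex} variable. Write
\[
d_i=t_i-\bar t_i,\qquad \Delta_i=x_i-t_i,\qquad
\sigma_i=x_i^2-t_i^2,\qquad \Delta h=h(x)-h(t).
\]
The starting point is the identity
\begin{equation}\label{eq:b}
b_i:=|\sigma_i|^2+2|t_i\Delta_i|^2
=x_i^4-d_i^2x_i^2-2|t_i|^2(t_i+\bar t_i)x_i+3|t_i|^4 .
\end{equation}
As a Hermitian form in $1,t_i,t_i^2$, this has a positive semidefinite
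matrix which is affine in $x_i,x_i^2,x_i^4$.
For real $t_i$ it is the tangent inequality of $x_i^4$.
The terms $d_i^2x_i^2=2\RE(t_id_i)x_i^2$ account for $n$ auxiliary
variables. We will trade them for multiples of $V$ and $W$.

We do this one valuation at a time, an idea adapted from Scheiderer's
tensor evaluation \cite{Sch21}. The pieces are then joined by a
Hermitian positivity theorem. Varolin \cite{Var} uses blow-ups in a
related way for a single Hermitian function with zeros.

Let $R=\cx(t)$. A {\it place} is a map $P:R\to\cx\cup\{\infty\}$ which
fixes $\cx$ and respects sums and products whenever they are defined.
Fix a place, and let $B$ be the valuation ring on which it is finite.
Write $\varphi\lesssim\psi$ if $\varphi/\psi\in B$, and
$\varphi\ll\psi$ if $P(\varphi/\psi)=0$.
A finite sum $\sum\bar\varphi_j\psi_j$ with $\varphi_j,\psi_j\in B$ has
the {\it value} $\sum\ol{P(\varphi_j)}P(\psi_j)$. This is well defined
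because $\bar R$ and $R$ are linearly disjoint over $\cx$.
We use three rings.
\begin{itemize}
\item $\mc O$ consists of the quotients of such sums with denominator of
nonzero value. It is local, and its maximal ideal $\mm$ consists of
the elements of value zero.
\item $\mc A$ consists of the finite sums $\sum c_j(x)o_j$, with
$o_j\in\mc O$ and $c_j:X\to\cx$ bounded, not necessarily continuous.
The value of such a sum is a bounded function of $x$.
\item $\mc R$ is generated by $\mc O$, $R$ and $\bar R$.
\end{itemize}
A {\it kernel} is an $\mc R$-linear combination of functions on $X$. Put
\[
\Aff=\mc R+\sum_i\mc Rx_i,\qquad
\mc L=\Aff+\sum_i\mc R\,d_iV+\sum_i\mc R\,d_iW .
\]
Brackets $\gen{\cdots}$ denote the $\mc A$-module generated by finitely
many kernels. Products of modules are formed as for ideals.
A kernel $a$ is {\it definite on} a module $\mc M$ if $a=\Phi^*H\Phi$,
where $\Phi$ is a column of generators of $\mc M$, and $H$ is a
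Hermitian matrix over $\mc A$ whose value is positive definite
uniformly in $x$.

\begin{lemma}\label{lem:def}
Let $\theta\mc M\subseteq\mc M'\subseteq\mc M$, where $\theta\in\mc A$
has value $1$.
\begin{enumerate}
\item[(a)] If $a$ is definite on $\mc M'$ and
$e\in\mm\ol{\mc M}\mc M$, then $a+\RE e$ is definite on $\mc M$,
with respect to any generators.
\item[(b)] If $a\in\ol{\mc M'}\mc M'$ is definite on $\mc M$, then it is
definite on $\mc M'$.
\item[(c)] If $a_1,a_2$ are definite on $\mc M_1,\mc M_2$, then $a_1+a_2$
is definite on $\mc M_1+\mc M_2$. So is $a_1+Ca_2+\RE e$, for
$e\in\ol{(\mc M_1+\mc M_2)}\mc M_2$ and every large constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a=\Phi'^*H\Phi'$ and let $\Phi$ generate $\mc M$.
Write $\Phi'=E\Phi$ and $\theta\Phi=F\Phi'$. Then
\[
a=\Phi^*\big[E^*(H-cF^*F)E+c|\theta|^2I\big]\Phi ,
\]
and we take $c>0$ small. Adding $\RE e$ does not change the value of
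the matrix.

(b) The kernel $|\theta|^2a$ is definite on $\theta\mc M$, and
$\theta\mc M'\subseteq\theta\mc M\subseteq\mc M'$.
Apply (a) with $e=(1-|\theta|^2)a$.

(c) Join the two lists of generators and take a Schur complement.
\end{proof}

By (a), definiteness does not depend on the generators. Since $\mc A$
contains indicator functions, definiteness can also be checked
separately on finitely many pieces of $X$.

\begin{theorem}\label{thm:glue}
Let $\Phi$ be a nonzero finite column of $R$-linear combinations of
functions on $X$, vanishing at $x=t$.
Suppose that at every place there are $a\in f+\mc L$ and
$0\ne\pi\in R$ such that $|\pi|^2a$ is definite on $\gen\Phi$.
Then there is a real symmetric affine pencil $A$ with
$A(x,f(x),V(x),W(x))\succeq0$ on $\re^n$ and
\begin{equation}\label{eq:epi}
\{(x,y):y\ge f(x)\}=\{(x,y):\exists\,v,w\in\re,\ A(x,y,v,w)\succeq0\}.
\end{equation}
\end{theorem}

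\begin{proof}
We use the theorem of Quillen \cite{Qui}, in the matrix form of Catlin
and D'Angelo \cite{CD}. It says that if a Hermitian matrix
$H(\zeta,\bar\zeta)$ of polynomials of bidegree $(m,m)$ is positive
definite for $\zeta\ne0$, then for all large $l$ one has
$|\zeta|^{2l}H=F(\zeta)^*F(\zeta)$, with $F$ a matrix of holomorphic
polynomials.

At each place $P$, multiply $|\pi|^2a$ by the squared modulus of a
common denominator of the elements of $\mc O$ involved. This gives
\begin{equation}\label{eq:form}
\alpha f+\beta V+\beta'W+\gamma^Tx+\gamma_0=\Phi^*H\Phi .
\end{equation}
The coefficients on the left lie in $\bar R\otimes R$ and may be taken
real valued, and $\beta,\beta'$ vanish for real $t$.
The entries of $H$ are polynomials in finitely many elements of $B$ and
their conjugates, with coefficients bounded in $x$.

The places form a closed, hence compact, subset of
$\prod_{\varphi\in R}\mathbb P^1(\cx)$. Each $H$ stays uniformly positive
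definite near its place, so finitely many identities \eqref{eq:form}
serve for all places. Let $\varphi_1,\ldots,\varphi_s\in R$ be the
functions occurring in their matrices $H$, and let
$Y\subseteq(\mathbb P^1)^s$ be the Zariski closure of the image of
$t\mapsto(\varphi_j(t))$. By the extension theorem for places
\cite[Ch.~VI]{ZS}, $Y$ is exactly the set of points $(P(\varphi_j))$.

Let $\zeta$ be the vector of squarefree monomials in the $\varphi_j$.
It gives the Segre embedding, and $|\zeta|^2=\prod(1+|\varphi_j|^2)$.
Let $\mc C$ be the algebra of functions
$h(\zeta,\bar\zeta)/|\zeta|^{2m}$ with $h$ of bidegree $(m,m)$.
Divide each identity by a high power of $\prod(1+|\varphi_j|^2)$, the
product being over the $\varphi_j$ that it uses. The entries of its
matrix are then combinations of elements of $\mc C$, with coefficients
bounded in $x$.
Take a partition of unity on $Y$ subordinate to the sets where these
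matrices are uniformly positive definite. Approximate it by real
elements of $\mc C$, using the Stone--Weierstrass theorem, and sum.
We get one identity \eqref{eq:form} with $H$ uniformly positive definite
on $X\times Y$.

Now add to $H$ a large multiple of $|\zeta|^{-2m}\sum|h_j(\zeta)|^2I$,
where the $h_j$ are forms of degree $m$ defining $Y$. This preserves
\eqref{eq:form} and makes $H$ uniformly positive definite for all
$\zeta\neq0$. The matrices $H(x,\cdot)$ form a bounded set in a finite
dimensional space, so they lie in the convex hull of finitely many
positive definite ones. Hence, for one large $l$ and every $x\in X$,
$|\zeta|^{2l}$ times \eqref{eq:form} is a sum of squared moduli of
elements of $R$. Write
\[
|\zeta|^{2l}(\alpha y+\beta v+\beta'w+\gamma^Tx+\gamma_0)
=\psi(t)^*A(x,y,v,w)\psi(t),
\]
with $\psi$ a column of linearly independent elements of $\re(t)$.
The Hermitian pencil $A$ is positive semidefinite at
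$(x,f(x),V(x),W(x))$ for $x\in X$, and by continuity for all $x$.
Replace $A$ by its real part.

For generic real $t$, \eqref{eq:form} shows that
$\alpha f+\gamma^Tx+\gamma_0$ is nonnegative, is not identically zero,
and vanishes at $x=t$. So it is a positive multiple of
$f(x)-f(t)-\nabla f(t)^T(x-t)$.
Thus $A\succeq0$ implies $y\ge f(t)+\nabla f(t)^T(x-t)$ for a dense set
of $t$, and so $y\ge f(x)$.
Conversely, the right side of \eqref{eq:epi} is convex and contains the
graph of $f$, whose convex hull is the left side.
\end{proof}

\section{Two variable SDP representation}\label{sec:two}

For a nonempty set $K\subseteq[n]=\{1,\ldots,n\}$ put
\[
f_K=\sum_{i\in K}x_i^4,\qquad V_K=\sum_{i\in K}x_i^2,\qquad
\eta_K=f_K/V_K^2\in[1/n,1].
\]
Let $\eps>0$ be small, depending only on $n$. Choose a real polynomial
$\phi$ with $\phi(1)=1$ which is within $\eps^{n+1}$ of the square root
in $C^1[1/n,1]$, and put $N=2\deg\phi$. The lift is
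\begin{equation}\label{eq:W}
V=V_{[n]},\qquad W=\sum_{K\ne\emptyset}\eps^{-|K|}u_K,
\qquad\text{where } u_K=V_K\,\phi(\eta_K).
\end{equation}
Each $u_K$ is rational, homogeneous of degree two, and continuous on
$\re^n$. Note that $u_{\{i\}}=x_i^2$.

Fix a place. The symbol $O(\cdot)$ bounds values, with a constant that
depends only on $n$.
Call $k\in K$ {\it leading} if $t_i\lesssim t_k$ for all $i\in K$.
With $K$ and a leading index $k$ we associate
\begin{gather*}
\lmd=t_k,\qquad d=d_k,\qquad \tau=(t_i/\lmd)_{i\in K},\qquad p=P(\tau),\\
\rho=V_K^{1/2},\qquad \xi=(x_i/\rho)_{i\in K},\qquad
\chi=1/V_K(\tau),\qquad \mu_K=\lmd\chi^N .
\end{gather*}
We add the subscript $K$ when it is needed.
Call $K$ {\it real} if $p$ is a real vector. In that case $\chi$ is a
unit of $B$. In all cases $\lmd\lesssim\lmd\chi\lesssim\mu_K$.
With $i,j$ ranging over $K$, define
\begin{align*}
\mc S_K&=\gen{\tau_i(\xi_i-\tau_i\xi_k),\ \xi_i(\xi_i-\tau_i\xi_k)},&
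\mc Q_K&=\gen{\tau_i\Delta_i,\ \xi_i\Delta_i},\\
\mc D_K&=\gen{t_i\Delta_i,\ x_i\Delta_i},&
\mc M_K^0&=\gen{t_i\Delta_i,\ \Delta_i\Delta_j}.
\end{align*}
The kernel $b_K=\sum_{i\in K}b_i$ is definite on
$\mc D_K\subseteq\mc M^0_K$. We will need the larger modules
\[
\mc M_J=\mc M_J^0+\sum_{\emptyset\ne K'\subseteq K\subseteq J}\mu_{K'}\mc Q_K ,
\]
whose extra terms absorb the complex poles of $W$.
They do not depend on the choice of leading indices. Finally put
\[
\mc N=\ol{\mc M_{[n]}}\mc M_{[n]},\qquad
\mc G=\sum_i(\mc Ot_i^2+\mc O|t_i|^2+\mc O\bar t_i^2)x_i^2,\qquad
\mc H=\Aff+\mc G+\mc N .
\]
These three $\mc O$-modules and $\mc L$ are closed under conjugation.
By \eqref{eq:b}, $x_i^4\in\mc H$.

For each $K$ we have
\begin{equation}\label{eq:inc}
\gen{\rho,\lmd}\mc S_K\subseteq\mc Q_K\subseteq\gen{\rho,\lmd},\qquad
\gen{\rho,\lmd}\mc Q_K\subseteq\mc M^0_K .
\end{equation}
This follows from the identities
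\[
\rho(\xi_i-\tau_i\xi_k)=\Delta_i-\tau_i\Delta_k,\quad
\lmd=\xi_k\rho-\Delta_k,\quad
\rho\tau_i\Delta_i=\sum_j\xi_j(\tau_i\Delta_j\Delta_i+\tau_jt_i\Delta_i).
\]
The ideal $\mc S_K$ contains $\xi_i^2-\tau_i^2\xi_k^2$ and
$(\xi_i-\tau_i\xi_k)^2$. So on any part of $X$ where $|\xi-\xi_kp|$ is
bounded away from zero, it contains the element
\begin{equation}\label{eq:theta}
\theta_K=\sum_i|\xi_i-\tau_i\xi_k|^4\Big/\sum_i|\xi_i-p_i\xi_k|^4,
\end{equation}
which has value $1$. If $K$ is not real, this applies on all of $X$.

\begin{lemma}\label{lem:u}
For every $K$ we have $u_K(t)\lesssim\mu_K^2$ and
$\Delta u_K\in\phi(\eta_K)\Delta V_K+\mu_K\mc Q_K\subseteq\mc M_K$.
If $K$ is real, then $\Delta\eta_K\in\mc S_K$ and
$\Delta u_K=\sum_{i\in K}c_i\sigma_i$ with $c_i\in\mc A$. The value of
$c_i$ is $O(1)$, and equals
$p_i^2f_K(p)^{-1/2}+O(|\xi-\xi_kp|+\eps)$.
\end{lemma}

\begin{proof}
Put
$e_i=\sigma_i-\xi_i^2\Delta V_K
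=\lmd^2\sum_j(\tau_j^2\xi_i^2-\tau_i^2\xi_j^2)$,
which lies in $\lmd^2\mc S_K\subseteq\lmd\mc Q_K$.
With square brackets denoting divided differences,
\[
V_K(t)\Delta\eta_K=\sum_i(\xi_i^2+\chi\tau_i^2)e_i,\qquad
\Delta u_K=\phi(\eta_K)\Delta V_K+\phi[\eta_K,\eta_K(t)]\,V_K(t)\Delta\eta_K .
\]
Since $\eta_K(t)=\chi^2f_K(\tau)$, the first assertions follow.
For real $K$ these formulas show that $\Delta\eta_K\in\mc S_K$, and they
define the $c_i$. Replacing $\phi$ by the square root changes the value
of $c_i$ by $O(\eps)$. The result is a smooth function of the unit
vectors $\xi$ and $p/|p|$, and it equals $p_i^2f_K(p)^{-1/2}$ when they
are parallel.
\end{proof}

The next identity exchanges one function of degree two for another.

\begin{lemma}\label{lem:move}
Let $h$ be a real rational function of $(x_i)_{i\in K}$, homogeneous of
degree two, with $h/\rho^2$ bounded, $h(\tau)\in B$ and
$\Delta h\in\mc M_K$. Put $g=h-h(\tau)x_k^2$ and
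$c=h(\tau)-\ol{h(\tau)}$. Then
\begin{equation}\label{eq:move}
\lmd d\,h=h(\tau)\,\lmd d\,x_k^2+\Gamma(h)+c\,\bar\lmd^2\lmd\Delta_k,
\end{equation}
where
\[
\Gamma(h)=\ol{\rho\Delta_k}\cdot\frac{\lmd g}{\rho}
-\bar g\cdot\lmd\Delta_k+c\,\bar\sigma_k\cdot\lmd\Delta_k
\ \in\ \ol{\mc M_K}\mc M_K .
\]
In particular $\lmd^2h$, $|\lmd|^2h$ and $\bar\lmd^2h$ are congruent
modulo $\mc H$.
\end{lemma}

\begin{proof}
In $\lmd d\,g$ substitute $d=\bar\Delta_k-\Delta_k$. In the second of the
resulting terms substitute $g=\bar g-c(\bar\sigma_k+\bar\lmd^2)$.
This gives \eqref{eq:move}. The module $\mc M_K$ contains $\rho\Delta_k$
by \eqref{eq:inc}. It also contains $g=\Delta h-h(\tau)\sigma_k$ and
$\lmd g/\rho=\xi_kg-(g/\rho^2)\rho\Delta_k$.
For the last assertion use \eqref{eq:move} and its conjugate.
\end{proof}

\begin{lemma}\label{lem:lin}
If $K$ is real, there is $\omega_K\in\mc O$, with a real value
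$\omega_K^0=O(\eps^{n+1})$, such that $\beta(u_K-\omega_KV_K)\in\mc H$
for $\beta=\lmd^2,|\lmd|^2,\bar\lmd^2$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_K$. By Lemma~\ref{lem:u}, Lemma~\ref{lem:move} applies
to $V_K$, $V_K\eta$ and $u_K$. So it is enough to treat $\beta=|\lmd|^2$.
Let $c_0+c_1s$ interpolate $\phi(s)$ at $\eta(t)$ and $\ol{\eta(t)}$.
By \eqref{eq:inc} and $\Delta\eta\in\mc S_K$, both of the following
kernels lie in $\mc N$:
\begin{gather*}
|\lmd|^2(u_K-c_0V_K-c_1V_K\eta)
=\phi[\eta,\eta(t),\ol{\eta(t)}]\ |\lmd\rho\Delta\eta|^2,\\
f_K-\ol{V_K(t)}\,V_K\eta-\eta(t)V_K(t)V_K+\eta(t)|V_K(t)|^2
=\ol{\Delta V_K}\cdot V_K\Delta\eta+\eta(t)|\Delta V_K|^2 .
\end{gather*}
Since $f_K\in\mc H$, the second line and Lemma~\ref{lem:move} give
\[
|\lmd|^2\big(\ol{V_K(\tau)}\,V_K\eta+\eta(t)V_K(\tau)V_K\big)\in\mc H .
\]
Thus we may take $\omega_K=c_0-c_1\eta(t)V_K(\tau)/\ol{V_K(\tau)}$.
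Its value is $\phi(s)-2s\phi'(s)$ at $s=\eta(p)$, and this expression
vanishes for the square root.
\end{proof}

Index sets which are not real are handled by the variable $V$.

\begin{lemma}\label{lem:help}
Let $K'\subseteq J$ be not real, and put
$\mc P_{K'}=\sum_{K'\subseteq K\subseteq J}\mc Q_K$. Then:
\begin{enumerate}
\item[(a)] $x_i^2\in\Aff+\ol{\mc P_{K'}}\mc P_{K'}$ for all $i\in J$;
\item[(b)] some $q_{K'}\in V_J+\Aff$ is definite on $\mc P_{K'}$;
\item[(c)] some $\theta\in\mc A$ of value $1$ has
$\theta\Delta_i\in\mc P_{K'}$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\{i\in J:t_i\lesssim\lmd_{K'}\}$. This set contains $K'$ and is
not real. We use the notation attached to $L$.
Put $\mc P'=\sum_{K'\subseteq K\subseteq L}\mc Q_K$.
An index $i\in J\setminus L$ is leading in $K'\cup\{i\}$, so
$\Delta_i\in\mc P_{K'}$. The generators of $\mc Q_K$ with index in $L$ are
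multiples of those of $\mc Q_{K\cap L}$. Hence
\[
\mc P_{K'}=\mc P'+\gen{\Delta_i:i\in J\setminus L},\qquad
\theta_L\gen{\rho,\lmd}\subseteq\mc P'\subseteq\gen{\rho,\lmd},
\]
and (c) follows.

Choose $j\in L$ with $p_j\notin\re$. Then $\tau_j$ and
$\tau_j-\bar\tau_j$ are units of $\mc O$, and
$\xi_j-\tau_j\xi_k\in\mc S_L$. So $\mc S_L+\ol{\mc S_L}$ contains $\xi_k$,
hence every $\xi_i^2$, hence $1$. It follows that
$\mc S_L\cap\ol{\mc S_L}=\ol{\mc S_L}\mc S_L$.

If $i\notin L$ or $p_i\ne0$, put $q_i=|\Delta_i|^2$.
Otherwise write $\tau_i^2=c+c'\tau_j$ with
$c'=(\tau_i^2-\bar\tau_i^2)/(\tau_j-\bar\tau_j)$.
Both $c$ and $c'$ are real valued and lie in $\mm$. Put
\[
q_i=(x_i^2-cx_k^2-c'x_jx_k)+c|\Delta_k|^2+c'\RE(\bar\Delta_j\Delta_k).
\]
The first bracket lies in $\rho^2\mc S_L$ and is real valued, so it lies
in $\rho^2\ol{\mc S_L}\mc S_L\subseteq\ol{\mc Q_L}\mc Q_L$.
In all cases $q_i\in x_i^2+\Aff$, which proves (a).

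Modulo $\mm\ol{\gen{\rho,\lmd}}\gen{\rho,\lmd}$, the sum
$\sum_{i\in L}q_i$ equals $|\rho\xi-\lmd p|^2$.
No real unit vector is a complex multiple of $p$, so this sum is
definite on $\gen{\rho,\lmd}$. By Lemma~\ref{lem:def}(b) it is definite on
$\mc P'$. Take $q_{K'}=\sum_{i\in J}q_i$.
\end{proof}

Now we sort the indices by size. For $J\ne\emptyset$ let $\nu_J$ be a
largest, for $\lesssim$, of the $\mu_K$ with $K\subseteq J$. Call $J$
{\it terminal} if a largest one occurs at a set $K$ which is not real.
If $J$ is not terminal, then $J$ is real and $\nu_J/\lmd_J$ is a unit.
In this case put
\[
J'=\{i\in J:t_i\ll\lmd_J\}.
\]
Every subset of $J$ not contained in $J'$ is then real, and
$\mu_K\ll\lmd_J$ for $K\subseteq J'$. So by \eqref{eq:inc},
\begin{equation}\label{eq:split}
\mc M_J=\mc M_J^0+\mc M_{J'}.
\end{equation}
The {\it chain} of the place is $[n]\supset[n]'\supset[n]''\supset\cdots$,
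ending at a terminal set or at the empty set.

\begin{lemma}\label{lem:main}
There are $1\geq\kappa_0\ge\cdots\ge\kappa_n>0$ and $\eps>0$, depending
only on $n$, with the following property. At every place, each nonempty
$J$ in the chain has a real valued kernel $a_J$ such that:
\begin{enumerate}
\item[(i)] $a_J-\kappa_{|J|}E_J$ is definite on $\mc M_J$, where
$E_J=\sum_{K\subseteq J}|\Delta u_K|^2$;
\item[(ii)] $a_J-f_J$ is the real part of an element of
$\ol{\gen{\rho_J,\nu_J}^2}\cdot\nu_J\gen{\rho_J,\nu_J}$;
\item[(iii)] $a_J\in f_J+\mc L+\mm\mc H$;
\item[(iv)] $t_id_ix_i^2\in\mc L+\mc N+\mm\mc H$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction from the end of the chain. For the empty set, all
kernels and modules are zero. Put $m=|J|$ and use the notation attached
to $J$.

\medskip
\noindent{\it Case 1: $J$ is terminal.}
Let $\nu=\mu_{K_0}$ with $K_0$ not real, and put
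$\mc P=\mc P_{K_0}\supseteq\mc Q_J$.
Let $\mc M'=\sum\mu_K\mc P_K$, summed over the sets $K\subseteq J$ which
are not real. By \eqref{eq:inc}, $\mc M_J=\mc M_J^0+\mc M'$.

For $h=x_i^2$ in Lemma~\ref{lem:move} we have $g\in\rho^2\mc S_J$, so
\[
\lmd d\,x_i^2\equiv\tau_i^2\lmd d\,x_k^2
\pmod{\Aff+\ol{\mc M_J}\cdot\lmd\mc Q_J}.
\]
Sum over $i$ and multiply by $\chi$. As $\chi\lmd\lesssim\nu$, we get
$\chi\lmd d\,V_J\equiv\lmd d\,x_k^2$ modulo
$\Aff+\ol{\mc M_J}\cdot\nu\mc P$.
By Lemma~\ref{lem:help}(a), $|\lmd|^2x_i^2\equiv0$ modulo the same module.
Therefore
\begin{equation}\label{eq:term}
t_id_ix_i^2\in\tau_i^4\chi\lmd d\,V_J+r_i+\Aff
\quad\text{for some } r_i\in\ol{\mc M_J}\cdot\nu\mc P .
\end{equation}
With a large constant $C$, which may depend on the place, define
\[
a_J=b_J+2\RE\sum_{i\in J}r_i
+C\sum_{K\subseteq J\text{ not real}}|\mu_K|^2q_K .
\]
Property (ii) holds term by term. By \eqref{eq:b} and \eqref{eq:term},
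$a_J\in f_J+\beta V_J+\Aff$ with
$\beta\in\mc O\nu^2+\mc O|\nu|^2+\mc O\bar\nu^2$.

For any such $\beta$ we have $\beta(V-V_J)\in\mm\mc G$, since $\nu\ll t_j$
for $j\notin J$. Also $\beta V\in\mc L$. Indeed, some difference
$t_j/t_l-\bar t_j/\bar t_l=(d_j\bar t_l-\bar t_jd_l)/|t_l|^2$ is a unit of
$\mc O$, so the $d_i$ generate the unit ideal of $\mc R$.
This proves (iii), and with \eqref{eq:term} it proves (iv).

For (i), take $\theta$ from Lemma~\ref{lem:help}(c) for $K_0$.
Where $|x_i|\le|x_j|$, write
$\Delta_i\Delta_j=(x_i/x_j)x_j\Delta_j-t_i\Delta_j$.
This shows that $\theta\mc M_J\subseteq\mc D_J+\mc M'$.
By Lemma~\ref{lem:u}, each $\Delta u_K$ is, modulo $\mc M'$, a combination
of the $\sigma_i$ with coefficients $O(1)$.
So if $\kappa_0$ is small in terms of $n$, then
\[
a_J-\kappa_mE_J=a'+C\sum|\mu_K|^2q_K+\RE e,
\]
where $a'$ is definite on $\mc D_J$, and $e\in\ol{\mc M_J}\mc M'$ does
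not depend on $C$. Apply Lemma~\ref{lem:def}(c) with $\bar\theta e$ in
place of $e$, and then Lemma~\ref{lem:def}(a).

\medskip
\noindent{\it Case 2: $J$ is not terminal.}
Put $I=J\setminus J'$. This is the set of leading indices of $J$. Define
\[
\tilde W=\sum_{K\subseteq J}\eps^{m-|K|}u_K
+\sum_{K\not\subseteq J}\eps^{m-|K|}\omega_K^0V_{K\cap J}
=u_J+\sum_{K\subseteq J}O(\eps)u_K .
\]
Each $K\not\subseteq J$ is real, as one sees from the last member of the
chain containing it. So $\omega_K$ is defined.

Let $i\in I$. For $K\not\subseteq J$ we have $t_i\ll\lmd_K$, so
$t_id_i(u_K-\omega_KV_K)\in\mm\mc H$ by Lemma~\ref{lem:lin}.
Moreover $t_id_ix_j^2$ lies in $\mm\mc G$ for $j\notin J$, and in $\mc H$
for $j\in J$ by Lemma~\ref{lem:move}. Hence
\begin{equation}\label{eq:local}
t_id_i(\eps^mW-\tilde W)\in\mm\mc H\qquad(i\in I).
\end{equation}
For $K\subseteq J$ the value of $u_K(\tau)$ is $u_K(p)$. This is clear if
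$K$ meets $I$, and otherwise both are zero by Lemma~\ref{lem:u}.
So $\tilde W(\tau)$ is a unit. Apply Lemma~\ref{lem:move} to $\tilde W$
with leading index $i$, and use \eqref{eq:local}. This gives (iv) for
$i\in I$. For $i\in J'$ it holds by induction.

From now on choose the leading index $k$ so that all $|p_i|\le1$. Put
\[
U=\frac{f_J(p)}{\tilde W(p)}\tilde W
=f_J(p)^{1/2}u_J+\sum_{K\subseteq J}O(\eps)u_K,\qquad
h=U-\sum_{i\in I}p_i^2x_i^2 .
\]
Then $h(p)=0$, so $h(\tau)\in\mm$. Define
\[
a_J=b_I-2\RE\Gamma(h)+a_{J'} .
\]
Property (ii) again holds term by term. Modulo $\Aff+\mm\mc G$ we have
$2\RE\Gamma(h)\equiv d^2h$ by \eqref{eq:move}, and
$d_i^2x_i^2\equiv p_i^2d^2x_i^2$ for $i\in I$. So
$b_I-2\RE\Gamma(h)\equiv f_I-d^2U$, and \eqref{eq:local} gives (iii).
To prove (i), split $X$ into two parts using a small number $\delta_m>0$.

\smallskip
\noindent{\it The part $|\xi-\xi_kp|<\delta_m$.}
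Here the ratios $x_j/x_k$, $j\in J$, are $O(1)$.
So for $i\in I$ and $j\in J$, the module $\mc D_I$ contains in turn
\[
\Delta_i\Delta_k=\frac{x_i}{x_k}x_k\Delta_k-t_i\Delta_k,\quad
x_k\Delta_i=\Delta_k\Delta_i+t_k\Delta_i,\quad
\Delta_j\Delta_i=\frac{x_j}{x_k}x_k\Delta_i-t_j\Delta_i .
\]
By \eqref{eq:split}, $\mc M_J=\mc D_I+\mc M_{J'}$.

Let $\Psi$ be the column of the $\sigma_i,t_i\Delta_i$ with $i\in I$ and
the $\Delta u_K$ with $K\subseteq J'$. It includes every $\sigma_i$ with
$i\in J$. By Lemma~\ref{lem:u}, each $\Delta u_K$ with $K\subseteq J$ is a
combination of the entries of $\Psi$ with coefficients $O(1)$.
For $\Delta h$ the main terms cancel, leaving coefficients
$O(\delta_m+\eps)$. Modulo $\mm\ol{\mc M_J}\mc M_J$,
\[
\Gamma(h)\equiv\ol{x_k\Delta_k}\cdot\Delta h
-\frac{h}{x_k^2}|x_k\Delta_k|^2-\ol{\Delta h}\cdot t_k\Delta_k .
\]
Here $x_k\Delta_k=\sigma_k-t_k\Delta_k$. Also $h/x_k^2=O(\delta_m)$,
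because $h$ vanishes on $\re p$ and has gradient $O(\rho)$.
Consequently, modulo $\mm\ol{\mc M_J}\mc M_J$,
\[
b_I+\kappa_{m-1}E_{J'}-2\RE\Gamma(h)-\kappa_mE_J\equiv\Psi^*H\Psi,
\]
where the value of $H$ has least eigenvalue at least
$\kappa_{m-1}-O(\delta_m+\eps+\kappa_m)$.
This is positive when $\delta_m,\eps,\kappa_m$ are small in terms of
$\kappa_{m-1}$. By induction $a_{J'}-\kappa_{m-1}E_{J'}$ is definite on
$\mc M_{J'}$. Adding the two kernels proves (i) on this part.

\smallskip
\noindent{\it The part $|\xi-\xi_kp|\ge\delta_m$.}
Let $e=(\rho^2,\rho\lmd,\lmd^2)^T$ and $\mc E=\gen e$.
By \eqref{eq:inc} and \eqref{eq:theta},
$\theta_J\mc E\subseteq\mc M_J\subseteq\mc E$.
Since $a_J,E_J\in\ol{\mc M_J}\mc M_J$, Lemma~\ref{lem:def}(b) reduces (i)
to definiteness on $\mc E$.

Work modulo $\mm\ol{\mc E}\mc E$. Then $a_{J'}\equiv f_{J'}$ by (ii),
since $\nu_{J'}\ll\lmd$. Also $\Gamma(h)\equiv\lmd d\,h$ by
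\eqref{eq:move}. With $\ell(x)=\sum p_i^3x_i$, identity \eqref{eq:b} gives
\[
a_J\equiv e^*Ge,\qquad
G=\begin{bmatrix}
f_J(\xi)&0&-U(\xi)\\
0&2U(\xi)&-2\ell(\xi)\\
-U(\xi)&-2\ell(\xi)&3f_J(p)
\end{bmatrix}.
\]
We have $U(\xi)=(f_J(p)f_J(\xi))^{1/2}+O(\eps)$. Without the error term,
the Schur complement of the upper left $2\times2$ block is
\[
2f_J(p)\Big(1-\frac{\ell(\xi)^2}{f_J(p)^{3/2}f_J(\xi)^{1/2}}\Big).
\]
By H\"older's inequality this is positive unless $\xi$ is parallel to $p$.
The pairs $(\xi,p)$ under consideration lie in a compact set with no
parallel pair. So for small $\eps$, the least eigenvalue of $G$ has a
positive lower bound depending only on $n$ and $\delta_m$.
Finally $\Delta u_K=u_K(\xi)\rho^2-u_K(\tau)\lmd^2$, so $E_J$ has a matrix
of size $O(1)$ with respect to $e$. Thus (i) holds for small $\kappa_m$.

\smallskip
All the requirements are met by choosing
$\kappa_0,\delta_1,\kappa_1,\ldots,\delta_n,\kappa_n,\eps$ in this order.
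None of these choices depends on the place.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first verify the hypothesis of Theorem~\ref{thm:glue} for the lift
\eqref{eq:W}. Fix a place. The $\mc O$-module $\mc G$ is generated by the
$t_id_ix_i^2$, their conjugates, and the kernels
$|t_i|^2x_i^2\in|t_i\Delta_i|^2+\Aff$.
So Lemma~\ref{lem:main}(iv) gives
$\mc G\subseteq\mc L+\mc N+\mm\mc G$.
By Nakayama's lemma $\mc G\subseteq\mc L+\mc N$, and therefore
$\mm\mc H\subseteq\mc L+\mm\mc N$.
By (iii) there is $e\in\mm\mc N$ with $a=a_{[n]}-\RE e\in f+\mc L$.
By (i) and Lemma~\ref{lem:def}, $a$ is definite on $\mc M_{[n]}$.

The following modules have generators which do not depend on the place
(here $i,j\in K$):
\[
\gen{\lmd_K}=\gen{t_j},\qquad
\gen{\mu_K}=\gen{t_j^{2N+1}/V_K(t)^N},\qquad
\lmd_K\mc Q_K=\gen{t_i\Delta_i,\ t_j\xi_i\Delta_i}.
\]
So with $\pi=\prod_K\lmd_K$, the module $\pi\mc M_{[n]}$ is generated at
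every place by one fixed column $\Phi$ of the required form.
The kernel $|\pi|^2a$ is definite on it. Hence \eqref{eq:epi} holds for
every $n$.

Take $n=r$ in \eqref{eq:epi}. The coefficient $A_y$ of $y$ is positive
semidefinite, being the limit of $A(x,f,V,W)/f$ as $x\to\infty$.
Write $q=\ell_0+\sum_jm_j^2$ with $\ell_0,m_j$ affine, and let
$\ell=(\ell_1,\ldots,\ell_r)$. Then $x\in S$ if and only if there are
$v,w$ with
\[
A(\ell(x),-\ell_0(x),v,w)-\sum_jm_j(x)^2A_y\succeq0 .
\]
A Schur complement turns this into an LMI in $(x,v,w)$.

Finally, a convex univariate polynomial of degree at most four can be
written as $c(s-s_0)^4+q_0(s)$ with $c\ge0$ and $\deg q_0\le2$.
Its second derivative at $s_0$ shows that $q_0$ is convex.
This proves the last assertion.
\end{proof}

Since $r$ is arbitrary, the theorem also covers many sets whose terms
are coupled.

\begin{example}
Let $q_1,\ldots,q_s$ be nonnegative quadratic polynomials, in variables
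which may overlap. Averaging over independent signs $\epsilon_i=\pm1$ gives
\[
3\Big(\sum_iy_i^2\Big)^2
=\mathbb E\Big(\sum_i\epsilon_iy_i\Big)^4+2\sum_iy_i^4 .
\]
So each $q_j^2$ is a sum of fourth powers of affine functions, and two
auxiliary variables suffice for $\{x:\sum_jq_j(x)^2\le1\}$.
This includes the sets $\{\sum b_{ij}x_i^2x_j^2\le1\}$ considered in
\cite{HN08}, whenever $(b_{ij})$ is completely positive.
\end{example}

\begin{example}
Suppose $S$ is defined by $m$ inequalities $\sum_ip_{ji}(x_i)\le1$, with
all $p_{ji}$ convex of degree at most four. Intersecting the
representations gives one with $2m$ auxiliary variables, for every $n$.
\end{example}

\section{Analytic lifts}\label{sec:an}

In a moment construction, dense or sparse, the auxiliary variables can
be taken to be monomials in $x$. The function $W$ in \eqref{eq:W} is
instead built from terms with singularities on the coordinate subspaces.
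Some singularity is necessary.

\begin{theorem}\label{thm:an}
Suppose $A(x,w)\succeq0$ represents $B_n$ with $M$ auxiliary variables.
Suppose there is a real analytic map $w(x)$ on a neighborhood of
$(0,\ldots,0,1)$ in $\partial B_n$ with $A(x,w(x))\succeq0$.
Then $M\ge\frac34(n-1)$.
\end{theorem}

\begin{proof}
Restricting to the affine hull of the lifted set and removing a common
kernel, we may assume that $A$ is strictly feasible.
By SDP duality, as in the factorization theorem of \cite{GPT}, each
$t\in\partial B_n$ has a matrix $Z_t\succeq0$ with
$\operatorname{tr}(A(x,w)Z_t)=1-\sum_jt_j^3x_j$ identically.

Use $z=(x_1,\ldots,x_{n-1})$ as a coordinate on $\partial B_n$. Write
$F(z)=\sum z_j^4$, so that $x_n=1-F(z)/4+O(|z|^8)$, and write $A(z)$ for
$A(x,w(x))$. Since $A(z)\succeq0$, the sets
\[
T_j=\{v:\ v^TA(z)v=O(|z|^{2j})\}
\]
are subspaces. Choose a basis adapted to $T_0\supseteq T_1\supseteq\cdots$,
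and delete the rows and columns which vanish identically in $z$.
The block $A_{jk}$ belonging to $T_j/T_{j+1}$ and $T_k/T_{k+1}$ is
$O(|z|^{j+k})$. Let $A^0_{jk}$ be its Taylor part of degree $j+k$.
With $D_s=\operatorname{diag}(s^jI)$ we have
\[
D_s^{-1}A(sz)D_s^{-1}\to A^0(z)\succeq0\qquad(s\to0^+).
\]

The mean of $A^0$ over the unit ball is positive definite.
Indeed, if $A^0(z)v=0$ for all $z$, then comparing degrees gives
$A^0_{jj}v_j=0$ for each $j$. The nonnegative function $v_j^TA(z)v_j$ then
vanishes to order at least $2j+2$, so $v_j=0$.

Fix $i<n$ and let $t(s)$ be the point with coordinate $se_i$. Then
\[
4s^{-4}\operatorname{tr}(A(sz)Z_{t(s)})\to F(z)-4z_i+3 .
\]
Taking means shows that $4s^{-4}D_sZ_{t(s)}D_s$ is bounded. Let
$Z^0\succeq0$ be a limit point. The forms
$G_{jk}=\operatorname{tr}(A^0_{jk}Z^0_{kj})$ have degree $j+k$, make up a
positive semidefinite matrix $G(z)$, and sum to $F-4z_i+3$.
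The largest $j$ with $G_{jj}\ne0$ must therefore be $2$.
Comparing degrees, the nonzero part of $G$ is
\[
\begin{bmatrix}3&-2z_i&-U_i\\-2z_i&2U_i&0\\-U_i&0&F\end{bmatrix}\succeq0 .
\]
Here $U_i$ is a nonnegative quadratic form. It lies in the span of the
quadratic Taylor parts of $w_1,\ldots,w_M$, since $x_1,\ldots,x_n$ have no
quadratic part.

The determinant gives $U_i^3+2z_i^2F\le3U_iF$. At $z=e_i$ this forces
$U_i(e_i)=1$. For $v\perp e_i$ and $c=U_i(e_i+v)-1$, it reads
\[
3c^2+c^3\le(1+3c)F(v).
\]
Letting $v\to0$, we see that $c$ has no linear term and that
$3U_i(v)^2\le F(v)$. Averaging over sign changes gives
$\sum_{j\ne i}U_i(e_j)v_j^2\le(F(v)/3)^{1/2}$, and hence
$\sum_{j\ne i}U_i(e_j)^2\le1/3$.

Thus the matrix $\mathbf U=(U_i(e_j))_{i,j<n}$ has trace $n-1$ and squared
Frobenius norm at most $\frac43(n-1)$. Therefore
\[
M\ge\operatorname{rank}\mathbf U
\ge\frac{(\operatorname{tr}\mathbf U)^2}{\|\mathbf U\|_F^2}
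\ge\frac34(n-1).\qedhere
\]
\end{proof}

\section{Concluding remarks}

For $n\geq2$, the least number of auxiliary variables for $B_n$ is one or
two. Among analytic lifts it lies between $\frac34(n-1)$ and $n$.
So the count in the sparse construction of \cite{HN08} has the best
possible order among moment constructions, although a general lift
needs only a constant.

Theorem~\ref{thm:main} concerns the dimension of the lift. Its proof
uses compactness and gives no bound on the size of the matrices, so we
claim no computational advantage.
We have not determined whether one auxiliary variable suffices for
every $B_n$. We also do not know whether a bound independent of $n$
holds for all convex quartics, or for uncoupled sums of degree six and
higher.

\end{document}
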